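# How Simply Can the Generalization Error of SGD Be Bounded? Application of Sorting to Algorithmic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akbari et al. (2021) bound the generalization error of stochastic gradient descent (SGD), with high probability, in terms of the Lipschitz constant and the range of the loss. Their argument needs two stability estimates and concentration over two sources of randomness. We give a proof with one stability estimate and one application of the Azuma–Hoeffding inequality. The idea is to *fix the sampling order and reveal the most influential examples first*. The resulting bound keeps their constants, omits one of their terms, and holds for every sampling order. With one further lemma, the same argument covers non-increasing learning rates of any size.

## 1. Introduction

A system that estimates age from a face must work on faces it has never seen. With this application in mind, Akbari et al. (2021) studied how the loss function affects the gap between training and test error. Their main result, Theorem 5 of their paper, bounds this gap for SGD, and they use it to design a new loss.

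Their analysis rests on algorithmic stability. It measures how the output reacts to a change of one training example, and separately to a change of one sampled index. It then controls the fluctuations due to the training set and those due to the indices.

We show that the analysis of the indices can be omitted. Once the indices are fixed, the influence of an example is bounded by a multiple of the total learning rate spent on it. These bounds may be very uneven, but their sum $B$ does not depend on the indices. After sorting, the $i$-th is therefore at most $B/i$. When the $i$-th example is revealed, we need to track its effect only on the $i$ examples revealed so far. The factors $i$ and $1/i$ cancel, and the theorem follows.

Sections 3–6 give the setting and the statements, and Section 7 compares the two arguments. The proofs are in the supplementary material at the end. Parts A and B contain the complete proof under the usual condition on the learning rate, and Part C removes that condition for annealing schedules.

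## 2. Related Work

Bousquet & Elisseeff (2002) derived high-probability bounds from uniform stability and the inequality of McDiarmid (1989). Elisseeff et al. (2005) treated randomized algorithms by adding a bounded difference condition on the random seed, and London (2016; 2017) applied this scheme to SGD. This two-stage scheme, which Akbari et al. follow, is the closest earlier work and the simplest earlier route to their bound that we know.

Our stability estimate for SGD (Theorem 2) is the argument of Hardt et al. (2016), stopped before the expectation over the indices is taken. We include its proof for completeness. Averaging the influences of the examples is also familiar (Lei & Ying, 2020), and Elmecker-Plakolm & Wicker (2026) do so with the indices held fixed.

Another line of work seeks sharper rates. Feldman & Vondrák (2019) condition on the indices and use the largest influence, and Bousquet et al. (2020) sharpen their inequality. Fan & Lei (2024) use the root mean square of the influences, and Nguyen-Cung & Nguyen (2026) remove the remaining logarithm of the sample size. These results need deeper concentration arguments and are much stronger than ours when the influences are balanced. For uneven influences, they do not directly give the constants or the dependence on the confidence level required here. Nonsmooth convex losses were studied by Bassily et al. (2020).

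Like these works, we split the generalization error into one term per example. Our contribution is the sorted martingale used to add up the terms, which we have not found in earlier work.

## 3. Problem Formulation

Let $\mathcal S=(z_1,\dots,z_N)$ be drawn i.i.d. from an unknown distribution. Write $\ell(\theta;z)$ for the loss on $z$ of the model with parameters $\theta\in\mathbb R^d$. All functions are assumed measurable.

Given a fixed starting point $\theta_0\in\mathcal H$, learning rates $\lambda_t\ge0$ and indices $\mathcal R=(r_1,\dots,r_T)$, SGD computes

$$\theta_t=\Pi\big(\theta_{t-1}-\lambda_t\nabla\ell(\theta_{t-1};z_{r_t})\big),\qquad t=1,\dots,T.\tag{1}$$

Here $\Pi$ is the projection onto a closed convex set $\mathcal H$. Plain SGD is the case $\mathcal H=\mathbb R^d$. The sequence $\mathcal R$ is independent of $\mathcal S$ and may have any distribution.

**Definition 1** (Generalization Error). Let $R_{\rm true}(\theta)=\mathbb E_z\,\ell(\theta;z)$ and $R_{\rm emp}(\theta)=\frac1N\sum_j\ell(\theta;z_j)$. An algorithm with output $\theta$ has generalization error $E=R_{\rm true}(\theta)-R_{\rm emp}(\theta)$.

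For a $\gamma$-Lipschitz loss, put

$$B=2\gamma^2\sum_{t=1}^T\lambda_t .\tag{2}$$

Theorem 5 of Akbari et al. concerns an annealing learning rate and a loss with values in $[0,L]$. It inherits convexity, Lipschitzness and smoothness from their Theorem 4. In our notation, it asserts that with probability at least $1-\delta$,

$$E\le \frac BN+(L+2B)\sqrt{\frac{\log(2/\delta)}{2N}}+2B\sqrt{\frac{\log(2/\delta)}{T}}.\tag{3}$$

This is their inequality (17) with the terms regrouped. Throughout, $0<\delta<1$.

## 4. Preliminaries

The main proof quotes one result, the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967; see McDiarmid, 1989, for this form).

**Lemma 1** (Azuma–Hoeffding). *Let $D_1,\dots,D_N$ be martingale differences. Suppose that, conditionally on the past, $D_i$ lies in an interval of length $c_i$, where the $c_i$ are constants. Put $\sigma=\frac12(\sum_i c_i^2)^{1/2}$. Then for every $q\ge0$,*

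$$\Pr\Big[\sum_i D_i>q\sigma\Big]\le e^{-q^2/2}.$$

## 5. Loss Functions

**Definition 2** (Lipschitzness and Smoothness). A differentiable function $h$ on $\mathbb R^d$ is $\gamma$-Lipschitz if $|h(u)-h(v)|\le\gamma\|u-v\|$ for all $u,v$. It is $\eta$-smooth if $\|\nabla h(u)-\nabla h(v)\|\le\eta\|u-v\|$ for all $u,v$.

**Assumption 1.** For every $z$, the function $\ell(\cdot\,;z)$ is convex, differentiable and $\gamma$-Lipschitz. Moreover, $0\le\ell(\theta_T;z)\le L$ for every $z$ and every possible output $\theta_T$.

**Remark.** Akbari et al. place their hypotheses on the first argument of the loss. We take that argument to be the variable that SGD updates. This reading is necessary: if the hypotheses concern only the prediction of an arbitrary network, then (3) is false (Section 7.2).

## 6. Stability and Generalization Error Bound

We give each example its own stability coefficient, as in Fan & Lei (2024).

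**Definition 3** (Pointwise Stability). A deterministic algorithm $\mathcal A$ is $(\beta_1,\dots,\beta_N)$-stable if, whenever $\mathcal S$ and $\mathcal S'$ differ only in position $i$,

$$|\ell(\mathcal A(\mathcal S);z)-\ell(\mathcal A(\mathcal S');z)|\le\beta_i\quad\text{for all }z.\tag{4}$$

The first theorem says that the classical bound of Bousquet and Elisseeff remains true when the largest coefficient is replaced by the average.

**Theorem 1.** *Let $\mathcal A$ be $(\beta_1,\dots,\beta_N)$-stable with $\sum_i\beta_i=B$, and let the losses of its outputs lie in $[0,L]$. Then, with probability at least $1-\delta$,*

$$E\le\frac BN+(L+2B)\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{5}$$

The second supplies the coefficients of SGD.

**Theorem 2** (after Hardt et al., 2016). *Suppose that Assumption 1 holds, each $\ell(\cdot\,;z)$ is $\eta$-smooth, and $\lambda_t\le2/\eta$ for all $t$. For every fixed $\mathcal R$, SGD is $(\beta_1,\dots,\beta_N)$-stable with*

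$$\beta_i=2\gamma^2\sum_{t:\,r_t=i}\lambda_t.\tag{6}$$

Each step contributes to exactly one coefficient in (6), so the coefficients sum to the quantity $B$ in (2). Theorems 1 and 2 therefore give the main result.

**Theorem 3.** *Under the hypotheses of Theorem 2, SGD satisfies (5) with probability at least $1-\delta$. This holds for every fixed $\mathcal R$, and hence for random $\mathcal R$. In particular, (3) holds.*

The condition $\lambda_t\le2/\eta$ is the one under which Hardt et al. prove the stability bound $B/N$ used by Akbari et al. The statement of Akbari et al. omits this condition and asks for an annealing schedule. The next theorem covers that wording as well.

**Theorem 4.** *Suppose that Assumption 1 holds and $\lambda_1\ge\dots\ge\lambda_T$. For every fixed $\mathcal R$, and hence for random $\mathcal R$, SGD satisfies*

$$E\le\frac BN+(L+2B)\sqrt{\frac{\log(2/\delta)}{2N}}\tag{7}$$

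*with probability at least $1-\delta$. In particular, (3) holds.*

**Remark.** Neither theorem needs the last term of (3). Both cover sampling with replacement, reshuffling and cyclic passes. Theorem 3 also allows warm-up schedules, and Theorem 4 needs no smoothness constant.

## 7. Evaluation

### 7.1. Comparison with the Two-Stage Argument

The two-stage argument needs stability in the data, a bounded difference constant $\rho$ for the indices, a concentration bound for each, and a union bound. Theorem 3 needs only stability in the data and one concentration bound.

Omitting $\rho$ also avoids a gap. The last term of (3) comes from the estimate $\rho\le2B/T$ in Theorem 4 of Akbari et al., and this estimate can fail for annealing schedules. Take $\mathcal H=\mathbb R$, $\theta_0=0$, $\lambda_t=1/t$, and $\ell(\theta;z)=z\theta+\sum_t\lambda_t$ with $z=\pm1$. This loss is smooth and satisfies Assumption 1 with $\gamma=1$ and $L=B$. Redirecting $r_1$ to an example of the opposite sign changes the final loss by $2$, whereas $2B/T\to0$. Our theorems show that (3) is nevertheless true.

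### 7.2. The Effect of the Parametrization

The following example justifies the remark in Section 5. Let $x$ be uniform on $\{1,\dots,N^2\}$, let the model predict $1/(1+e^{-a\theta_x})$, and let the loss equal the prediction. The loss lies in $[0,1]$, and it is linear and $1$-Lipschitz in the prediction.

Run $T=N$ steps of size $1/N$ from $\theta_0=0$. As $a\to\infty$, the prediction tends to $0$ on visited inputs and stays at $1/2$ elsewhere. If a fraction $p$ of the indices is visited, the limiting error is at least $(p-1/N)/2$. A full pass has $p=1$, and uniform sampling has $p\to1-1/e$ in probability. Yet the right side of (3), with $\gamma=L=1$ and fixed $\delta$, is $O(N^{-1/2})$.

## 8. Conclusion and Future Work

Sorting the examples by influence reduces the bound of Akbari et al. to one martingale inequality, with no analysis of how the indices are sampled. Theorem 1 uses no convexity, so it applies to any other optimizer for which the sum of the stability coefficients can be bounded. Sampling rules that adapt to the data fall outside the argument and are a natural next case.

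## Supplementary Material

### A. Proof of Theorem 1

Relabel the examples so that $\beta_1\ge\dots\ge\beta_N$. The relabeling does not depend on the data, so the examples remain i.i.d., and now $i\beta_i\le B$.

Let $\theta=\mathcal A(\mathcal S)$, and let $\mathbb E_i$ denote expectation given $z_1,\dots,z_i$. Define

$$g_j=R_{\rm true}(\theta)-\ell(\theta;z_j),\qquad D_i=(\mathbb E_i-\mathbb E_{i-1})(g_1+\dots+g_i).$$

The $D_i$ are martingale differences. Summing the telescoping identity $g_j=\mathbb E_{j-1}g_j+\sum_{i\ge j}(\mathbb E_i-\mathbb E_{i-1})g_j$ over $j$ gives

$$\sum_j g_j=\sum_j\mathbb E_{j-1}g_j+\sum_iD_i.\tag{8}$$

The left side equals $NE$. We bound the two sums on the right.

Let $\theta'$ be the output when $z_j$ is replaced by an independent copy. Given $z_1,\dots,z_{j-1}$, it has the same law as $\theta$ and is independent of $z_j$. Hence

$$\mathbb E_{j-1}g_j=\mathbb E_{j-1}\big[\ell(\theta';z_j)-\ell(\theta;z_j)\big]\le\beta_j,\tag{9}$$

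and the first sum is at most $B$.

Changing $z_i$ moves each $g_j$ with $j<i$ by at most $2\beta_i$, and moves $g_i$ by at most $\beta_i+L$. So it moves $g_1+\dots+g_i$ by at most

$$c_i=L+(2i-1)\beta_i\le L+2B.\tag{10}$$

Averaging over $z_{i+1},\dots,z_N$ preserves this bound. Thus, given $z_1,\dots,z_{i-1}$, the variable $D_i$ lies in an interval of length $c_i$. By Lemma 1, with probability at least $1-\delta$,

$$\sum_iD_i\le(L+2B)\sqrt{N\log(1/\delta)/2}.$$

Dividing (8) by $N$ gives (5). ■

### B. Proof of Theorem 2

Let $h=\ell(\cdot\,;z)$ and $p=\nabla h(u)-\nabla h(v)$. Bound $h(u-p/\eta)$ from below by convexity at $v$, and from above by smoothness at $u$. This gives

$$h(u)-h(v)-\langle\nabla h(v),u-v\rangle\ge\|p\|^2/(2\eta).$$

Adding the same inequality with $u$ and $v$ exchanged gives the standard co-coercivity bound $\langle p,u-v\rangle\ge\|p\|^2/\eta$. For $0\le\lambda\le2/\eta$, it follows that

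$$\|u-v-\lambda p\|^2\le\|u-v\|^2-\lambda(2/\eta-\lambda)\|p\|^2\le\|u-v\|^2.$$

Now run SGD on two training sets that differ only in position $i$. Projection does not increase distances, so a step with $r_t\ne i$ does not increase the distance between the runs. A step with $r_t=i$ increases it by at most $2\gamma\lambda_t$, because gradients have norm at most $\gamma$. The final distance is at most $2\gamma\sum_{t:\,r_t=i}\lambda_t$, and Lipschitzness gives (6). ■

This completes the proof of Theorem 3.

### C. Proof of Theorem 4

A large gradient step may increase distances, so we compare it with the *implicit step*

$$y^+=\operatorname*{argmin}_{w\in\mathcal H}\Big\{\lambda h(w)+\tfrac12\|w-y\|^2\Big\}.$$

Estimates of the following kind are classical for monotone operators; see Peypouquet & Sorin (2010).

**Lemma 2.** *Let $h$ and $\tilde h$ be convex, differentiable and $\gamma$-Lipschitz. Let $y^+$ be the implicit step from $y$ for $h$, and $\tilde y^+$ the implicit step from $\tilde y$ for $\tilde h$.*

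*(a) We have $\|y^+-\tilde y^+\|\le\|y-\tilde y\|+2\gamma\lambda$. The last term can be dropped if $h=\tilde h$.*

*(b) If $x\in\mathcal H$ and $x^+=\Pi(x-\lambda\nabla h(x))$, then $\|x^+-y^+\|^2\le\|x-y\|^2+\gamma^2\lambda^2$.*

*Proof.* The optimality condition for $y^+$ is

$$\langle y^+-y+\lambda\nabla h(y^+),\,w-y^+\rangle\ge0\quad\text{for all }w\in\mathcal H.\tag{11}$$

Take $w=\tilde y^+$ and add the corresponding inequality for $\tilde y^+$. With $\Delta=y^+-\tilde y^+$, we obtain

$$\|\Delta\|^2\le\langle y-\tilde y,\Delta\rangle-\lambda\langle\nabla h(y^+)-\nabla\tilde h(\tilde y^+),\Delta\rangle.$$

The last inner product is at least $-2\gamma\|\Delta\|$. If $h=\tilde h$, it is nonnegative by convexity. This proves (a).

For (b), convexity and (11) with $w=x$ give

$$\lambda\langle\nabla h(x),x-y^+\rangle\ge\lambda\langle\nabla h(y^+),x-y^+\rangle\ge\langle y-y^+,x-y^+\rangle.$$

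Since $y^+\in\mathcal H$,

$$\begin{aligned}\|x^+-y^+\|^2&\le\|x-y^+-\lambda\nabla h(x)\|^2\\&\le\|x-y^+\|^2-2\langle y-y^+,x-y^+\rangle+\gamma^2\lambda^2\\&\le\|x-y\|^2+\gamma^2\lambda^2.\qquad\blacksquare\end{aligned}$$

*Proof of Theorem 4.* Fix $\mathcal R$, define $\beta_i$ by (6), and relabel so that $\beta_1\ge\dots\ge\beta_N$. When evaluating a model, truncate the loss to $[0,L]$; the updates still use the original loss. The truncation preserves both $E$ and the Lipschitz bound.

**Comparison runs.** Let $\tau_j$ be the first time $t$ with $r_t\ge j$, or $T+1$ if there is none. Let $\theta^{(j)}$ be the output of the run that takes ordinary steps before $\tau_j$ and implicit steps from $\tau_j$ onward. Put

$$\tilde g_j=R_{\rm true}(\theta^{(j)})-\ell(\theta^{(j)};z_j).$$

For $\tau_j\le t\le T$, annealing gives $2\gamma^2\lambda_t\le2\gamma^2\lambda_{\tau_j}\le\beta_{r_{\tau_j}}\le\beta_j$. With $g_j$ as in Part A, Lemma 2(b) then gives

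$$|g_j-\tilde g_j|^2\le4\gamma^2\|\theta_T-\theta^{(j)}\|^2\le\sum_{t\ge\tau_j}(2\gamma^2\lambda_t)^2\le\beta_jB.$$

By Cauchy–Schwarz, $\sum_j|g_j-\tilde g_j|\le B\sqrt N$.

**The same martingale.** The run defining $\theta^{(j)}$ reads no $z_i$ with $i\ge j$ before time $\tau_j$. By Lemma 2(a), $\theta^{(j)}$ therefore satisfies (4) for every $i\ge j$. These are the only instances of (4) used for the $j$-th term in (9) and (10). So (8)–(10) apply to the $\tilde g_j$, and

$$NE\le B+B\sqrt N+\sum_i\tilde D_i,\tag{12}$$

where the $\tilde D_i$ satisfy the hypotheses of Lemma 1 with $c_i=L+(2i-1)\beta_i$.

The sorted vector $(\beta_i)$ is a convex combination of the vectors whose first $k$ entries equal $B/k$ and whose other entries vanish, for $1\le k\le N$. Since $\sum_{i\le k}(2i-1)^2\le4k^3/3$, the triangle inequality gives

$$\sigma=\tfrac12\Big(\sum_ic_i^2\Big)^{1/2}\le\sqrt N\Big(\frac L2+\frac B{\sqrt3}\Big).$$

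On the event $\sum_i\tilde D_i\le q\sigma$, inequality (12) yields

$$E\le\frac BN+\frac{qL/2+(1+q/\sqrt3)B}{\sqrt N}.$$

**The constants.** To obtain (7), it suffices to choose $q\ge0$ so that this event has probability at least $1-\delta$ and

$$\max\{q,\,1+q/\sqrt3\}^2\le2\log(2/\delta).\tag{13}$$

If $\delta\le2/5$, use Lemma 1 with $q=\sqrt{2\log(1/\delta)}>4/3$. The function $(1+q/\sqrt3)^2-q^2$ decreases for $q\ge4/3$, and its value at $4/3$ is below $1.36<2\log2$. This gives (13).

If $\delta>2/5$, take $q^2=1/\delta-1<3/2$. The $\tilde D_i$ are orthogonal with variances at most $c_i^2/4$. Cantelli's one-sided Chebyshev inequality therefore gives $\Pr[\sum_i\tilde D_i>q\sigma]\le1/(1+q^2)=\delta$. Moreover,

$$q^2\le(1+q/\sqrt3)^2\le\tfrac{11}8+\tfrac{11}9q^2\le2\log(2+2q^2)=2\log(2/\delta).$$

The second inequality is the AM–GM bound $2q/\sqrt3\le\frac38+\frac89q^2$. The third follows from concavity in $q^2$ on $[0,3/2]$ and the endpoint checks $\frac{11}8<2\log2$ and $\frac{77}{24}<2\log5$. Thus (13) holds in both cases. ■
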